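# Strong Universal Pointwise Consistency of the Partitioning Regression Estimate on Nested Cubes: Exact Conditions for Independent and Stationary α-Mixing Samples

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine exactly which nested cubic partitions make the untruncated partitioning regression estimate converge almost surely at almost every point, for every distribution with $E|Y|<\infty$. One criterion is obtained for i.i.d. samples and another for the class of all stationary α-mixing samples, with no mixing rate. In the second case, truncating the responses does not change the criterion. Both criteria are met by suitable bandwidths within a factor $O((\log n)^\varepsilon)$ of $n^{-\rho}$, $0<\rho<1/d$. Both fail for the dyadic rounding of $n^{-\rho}$.

**Keywords** regression function; partitioning estimate; strong universal pointwise consistency; α-mixing.

**MR Subject Classification** 62G08; 62G20; 60G10

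## 1. Introduction and some lemmas

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be a strictly stationary sequence distributed as $(X,Y)\in R^d\times R$, with $E|Y|<\infty$. Write $F$ for the law of $X$ (the design) and $m(x)=E(Y|X=x)$. The sample is α-mixing if
$$\alpha(n)=\sup\{|P(E\cap E')-P(E)P(E')|:E\in\sigma(Z_t,t\le0),\ E'\in\sigma(Z_t,t\ge n)\}\to0 .$$
Let $\mathcal A_n$ be nested countable Borel partitions of $R^d$. We assume that the cell $A_n(x)$ containing $x$ has diameter tending to zero for each $x$. The partitioning estimate is
$$m_n(x)=\frac{\sum_{t=1}^nY_t1\{X_t\in A_n(x)\}}{\sum_{t=1}^n1\{X_t\in A_n(x)\}},\qquad 0/0=0 .$$
The modified estimate $\widetilde m_n$ uses $Y_t1\{|Y_t|\le b_n\}$ in place of $Y_t$, where $b_n\to\infty$. We call an estimate *consistent* if it converges to $m(x)$ a.s. for $F$-a.e. $x$.

For i.i.d. samples, the classical distribution-free results give pointwise convergence in mean or in probability for integrable $Y$, and almost sure convergence for bounded $Y$ [1, 2]. Almost sure convergence under a first moment was reached by modifying the estimates or making them recursive [3–6]. The modified partitioning estimate was then studied under φ-mixing by Ling [7]. Yao and Du [8], our starting point, treated identically distributed, geometrically α-mixing samples. Recent bounds for robust estimates under α-mixing depend on the size of the mixing coefficients [9]. Under ergodicity alone the partitioning estimate can fail [10], although a known Lipschitz bound permits a consistent variant [11].

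This leaves the question of when truncation and a mixing rate are really needed. To our knowledge, it has not been decided which partitions make $m_n$ consistent for all distributions with $E|Y|<\infty$, even for independent samples. We answer this for nested cubic partitions.

Call a positive sequence $(c_k)_{k\ge0}$

- *dispersed* if $c_k\to\infty$ and $\sup_{t>0}\#\{k:t\le c_k\le2t\}<\infty$;
- *regular* if, for some $\gamma>0$, the sequence $2^{-\gamma k}c_k$ is a union of finitely many nondecreasing subsequences.

A sequence is such a union if and only if its strictly decreasing subsequences have bounded length. This follows from the Erdős–Szekeres labelling of each term by the length of the longest strictly decreasing subsequence ending there.

For cubes of side $h_n$, put $u_k=2^kh_{2^k}^d$ and consider two conditions.

**(A)** The indices $k$ can be split into finitely many classes, in each of which $\sum u_k/u_l<\infty$. The sum runs over consecutive members $k<l$ of the class with $h_{2^k}\ne h_{2^l}$.

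**(B)** The sequence $(u_k)$ is regular.

Condition (A) limits how often the partition is refined, and (B) asks for polynomial growth of $nh_n^d$. Our main result is Theorem 4.1. It states that (A) is necessary and sufficient for consistency of $m_n$ for all i.i.d. samples. It also states that (A) and (B) together are necessary and sufficient for all stationary α-mixing samples, with or without truncation. Unlike [8], we assume stationarity.

Sections 2 and 3 treat a fixed design and arbitrary nested partitions, in terms of the expected counts
$$y_k(x)=2^kF(A_{2^k}(x)).$$
For i.i.d. samples they give an exact criterion for each design. For α-mixing samples they give a sufficient condition and a necessary one, which agree when $y_k(x)$ is eventually nondecreasing. We do not claim an exact α-mixing criterion for every individual design.

In the lemmas $Y\ge0$, and the sample is α-mixing. We use the following notation.

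(1) A *block* $I$ is a finite interval of integers. Given an integer $M\ge36$ dividing $|I|$, its *children* $I_1,\dots,I_M$ are its consecutive sub-blocks of length $|I|/M$. We put $L=M/12$.

(2) $S(I,A)=|I|^{-1}\sum_{t\in I}Y_t1\{X_t\in A\}$, $\nu(A)=ES(I,A)$ and $\bar Y(I)=S(I,R^d)$.

(3) Random functions of a block are assumed to commute with time shifts, so their laws depend only on $|I|$.

**Lemma 1** *Let $\mu$ be a finite measure with density $\varphi$ with respect to $F$. Then $\mu(A_n(x))/F(A_n(x))\to\varphi(x)$ a.e. $[F]$, and*
$$F\{x:\sup_n\mu(A_n(x))/F(A_n(x))>t\}\le\mu(R^d)/t .$$
*The inequality holds for every finite measure $\mu$.*

**Proof** These are the martingale convergence theorem and Doob's inequality. □

**Lemma 2** *Let $s_1,\dots,s_M\ge0$ have mean $\bar s$, and let $a>0$. Then*
$$(\bar s-a)_+\le\frac1M\sum_p(s_p-La)_++La\,1\{\text{at least seven }s_p\text{ exceed }a/2\}.$$

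**Proof** The mean of the numbers $\min(s_p,La)$ is at most $La$. If at most six $s_p$ exceed $a/2$, it is at most $a/2+6La/M=a$. □

The next lemma is a localized form of Bradley's observation that strong mixing is ρ-mixing except on small sets [12]. The use of random signs is familiar from [13].

**Lemma 3** *Let $0<\lambda<1$ and $g\in\mathbb N$. There are increasing events $D_\ell\in\sigma(Z_t,|t|\le\ell)$, whose union $D$ satisfies $P(D)\le8\alpha(g)/\lambda$, with the following property.*

*Let $q(I)$ be the fraction of $t\in I$ at which the shift of $D_{|I|}$ to time $t$ occurs. Suppose the children of $I$ have length $\ell\ge g$. Let $E_1,\dots,E_M$ have equal probability, at most $\lambda$, and let $E_p$ depend only on the $Z_t$ with $\operatorname{dist}(t,I_p)\le\ell$. Then*
$$P\big(\text{at least seven }E_p\text{ occur},\ q(I)\le1/(2M)\big)\le2M^2\lambda P(E_1).\tag{1.1}$$

**Proof** Consider pairs $E\in\sigma(Z_t,t\le-g)$, $E'\in\sigma(Z_t,t\ge g)$ such that
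$$P(E),P(E')\le\lambda,\qquad P(E\cap E')>\lambda(P(E)+P(E')).$$
We build a family of such pairs with disjoint first members and disjoint second members. At stage $\ell=1,2,\dots$, extend the family to a maximal one among pairs measurable with respect to $\sigma(Z_t,-\ell\le t\le-g)$ and $\sigma(Z_t,g\le t\le\ell)$. The family is countable. Let $D_\ell$ be the union of all its members after stage $\ell$.

Each pair satisfies $\operatorname{Cov}(1_E,1_{E'})\ge\frac\lambda2(P(E)+P(E'))$. Attach independent random signs $\epsilon$ to finitely many pairs. The sums $\sum\epsilon1_E$ and $\sum\epsilon1_{E'}$ are bounded by one, so for fixed signs their covariance is at most $4\alpha(g)$. Averaging over the signs gives $\sum\operatorname{Cov}(1_E,1_{E'})\le4\alpha(g)$. This proves the bound on $P(D)$.

Let $E,E'$ belong to the two σ-fields of stage $\ell$ and have probability at most $\lambda$. Remove from $E$ all first members and from $E'$ all second members present after that stage. Maximality gives
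$$P(E\cap E'\setminus D_\ell)\le\lambda(P(E)+P(E')).\tag{1.2}$$

If seven $E_p$ occur, two of them have indices $p$ and $p'\ge p+6$. Inequality (1.2), with $D_{|I|}$, applies to this pair around every $t\in I_{p+3}$. If $q(I)\le1/(2M)$, the shifted event $D_{|I|}$ fails for at least half of these $t$. Averaging over $t$ gives
$$P(E_p\cap E_{p'},\,q(I)\le1/(2M))\le4\lambda P(E_1).$$
There are at most $M^2/2$ pairs. □

**Lemma 4** *For $0<\gamma<1$ and $F$-a.e. $x$,*
$$\varepsilon_\ell(x):=\sup_n\frac{E|S([1,\ell],A_n(x))-\nu(A_n(x))|}{F(A_n(x))+\ell^{\gamma-1}}\to0,\qquad\ell\to\infty .$$

**Proof** Replacing $Y$ by $\min(Y,b)$ changes $\varepsilon_\ell(x)$ by at most $2\sup_nE[(Y-b)_+;X\in A_n(x)]/F(A_n(x))$. By Lemma 1 and scaling, we may therefore assume $Y\le1$.

Choose $M$ with $L\ge M^{1-\gamma/4}$, and fix $\lambda$ and $g$. Let $D^*$ be the event that, in some block containing $0$, the shifts of $D$ occur with frequency above $1/(2M)$. The maximal ergodic inequality gives $P(D^*)\le4MP(D)$. Put $F^*(A)=P(X_0\in A,D^*)$.

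Fix a cell $A$, and set
$$\sigma=F(A)+\ell^{\gamma-1},\quad a_0=2\sigma/\lambda,\quad S_j=S([1,gM^j],A),\quad\psi_j(a)=E(S_j-a)_+ .$$
For $a\ge a_0$ we have $P(S_j>a/2)\le\lambda$. Lemmas 2 and 3 give $\psi_{j+1}(a)\le\psi_j(La)+\eta_j(a)$, where
$$\eta_j(a)=La\Big[2M^2\lambda P(S_j>a/2)+P\big(S_{j+1}>a/M,\ q([1,gM^{j+1}])>1/(2M)\big)\Big].$$
By stationarity,
$$\int_{a_0}^\infty\eta_j(a)\,\frac{da}a\le M^3(\lambda\sigma+F^*(A)).$$

Let $J_0=\lceil(1-\gamma)\log_L\ell\rceil$ and $J_1=\lfloor(1-\gamma/2)\log_M\ell\rfloor$. For large $\ell$ we have $J_1-J_0\ge\gamma J_1/5$. If $J\ge J_0$ and $a\ge a_0$, then $L^Ja\ge1$, and iteration gives
$$\psi_J(a)\le\sum_{j<J}\eta_j(L^{J-1-j}a).$$
Integrate this over $[a_0,La_0]$ against $da/a$ and sum over $J_0<J\le J_1$. For fixed $j$, the resulting ranges of the argument of $\eta_j$ do not overlap. Also, $\psi_J(a)$ is nonincreasing in $a$ and, by convexity, in $J$. Hence
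$$\psi_{J_1}(La_0)\le C(\lambda\sigma+F^*(A)),$$
with $C$ depending only on $\gamma$.

Divide $[1,\ell]$ into $N$ blocks of length $gM^{J_1}$ and a shorter remainder. Here $N\to\infty$ with $\ell$. Cap the block averages at $La_0$ and apply the covariance inequality for bounded variables. We obtain
$$E|S([1,\ell],A)-\nu(A)|\le2\psi_{J_1}(La_0)+La_0\Big(\frac{1+8\sum_{s=1}^N\alpha(s)}N\Big)^{1/2}+\frac{2\sigma}N .$$
The last two terms are $o(\sigma)$ uniformly in $A$. Thus
$$\limsup_\ell\varepsilon_\ell(x)\le2C\big(\lambda+\sup_nF^*(A_n(x))/F(A_n(x))\big).$$
The supremum exceeds $\lambda$ on a set of measure at most $32M\alpha(g)/\lambda^2$. Let $g\to\infty$ and then $\lambda\to0$. □

With $q$ as in Lemma 3, define
$$W(I)=\bar Y(I)+2Mq(I),\qquad\Gamma(\theta)=\{W(I)\le\theta\text{ and }W(I_p)\le\theta\text{ for all }p\}.$$
The last lemma shows that a telescoping sum can be restricted to blocks with small $W$ at a bounded cost.

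**Lemma 5** *Fix an integer $i$ and $0<\theta<\theta'\le1$. Let $f_j,e_j,V_j$ be nonnegative functions of a block, with $V_j\le\bar Y$ and with $f_j\le K$ on $\{W\le1\}$. Suppose that, for $j>i$ in a finite interval and $|I|=M^{j-i}$,*
$$f_j(I)\le V_j(I)-\frac1M\sum_pV_{j-1}(I_p)+e_j(I).\tag{1.3}$$
*Then, with these block lengths,*
$$\sum_jE[f_j(I);W(I)\le\theta]\le\sum_jE[e_j(I);\Gamma(\theta')]+\frac{5M(K+1)}{\theta'-\theta}.$$

**Proof** Start with a fixed block $I^N$ for the largest index $N$. Let $I^{j-1}$ be a uniformly chosen child of $I^j$, independently of the sample. Use the filtration generated by the whole sample and the choices made so far.

Since the $D_\ell$ increase, $W_j=W(I^j)$ is a nonnegative supermartingale as $j$ decreases. Let $\theta''=(\theta+\theta')/2$. Each of $[\theta,\theta'']$ and $[\theta'',\theta']$ is upcrossed at most $2/(\theta'-\theta)$ times on average.

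Put $H_{N+1}=0$. Set $H_j=1$ if $W_j\le\theta$, set $H_j=0$ if $W_j>\theta''$, and set $H_j=H_{j+1}$ otherwise. Let $B_j$ be the event that $W_j\le\theta''$ while some child of $I^j$ has $W>\theta'$. That child is chosen with probability $1/M$, so
$$\sum_jP(B_j)\le2M/(\theta'-\theta).$$

On $\{H_j=1\}$, inequality (1.3) for $I^j$ remains true with $e_j$ replaced by $e_j1_{\Gamma(\theta')}+(K+1)1_{B_j}$. Multiply by $H_j$, take expectations and sum. The $V$ terms contribute
$$E\sum_jH_j\big(V_j(I^j)-V_{j-1}(I^{j-1})\big).$$
On each maximal run of ones of $H$, this sum telescopes to at most $1$. The expected number of runs is at most $1+2/(\theta'-\theta)$, and the lemma follows. □

## 2. Strong consistency of the partitioning estimate

**Theorem 2.1** *Suppose that $(y_k(x))$ is regular for $F$-a.e. $x$. Then $m_n$ and $\widetilde m_n$ are consistent for every stationary α-mixing sample with design $F$ and $E|Y|<\infty$.*

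**Proof** It suffices to prove, for $Y\ge0$, that
$$S([1,n],A_n(x))-\nu(A_n(x))=o(F(A_n(x)))\quad\text{a.s., a.e. }[F].\tag{2.1}$$
Indeed, (2.1) for the responses $Y_+$, $Y_-$ and $1$, together with Lemma 1, gives consistency of $m_n$. For the response $|Y|1\{|Y|>b\}$ it gives
$$\limsup_n|\widetilde m_n(x)-m_n(x)|\le E(|Y|1\{|Y|>b\}\mid X=x),$$
and the right side tends to zero as $b\to\infty$.

*Step 1. Preparation.* By the hypothesis, Lemmas 1 and 4, and Egorov's theorem, there is a set $G$ of measure arbitrarily close to one, with constants $\gamma\in(0,1)$ and $R$, on which:

- $2^{-\gamma k}y_k(x)\ge1/R$, and this sequence has no strictly decreasing subsequence longer than $R$;
- the convergence in Lemma 4, with exponent $\gamma/2$, is uniform;
- $\sup_n\nu(A_n(x))/F(A_n(x))$ is bounded.

Scale $Y$ so that $EY\le1/16$ and $\nu(A)\le F(A)$ for all cells meeting $G$. Fix $0<\delta\le1/2$. Take a power of two $M\ge512$ with $M^\gamma\ge24$. Apply Lemma 3 with $\lambda=M^{-6}$ and with $g$ so large that $2MP(D)\le1/16$.

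Let $\mathcal P_k$ consist of the cells of $\mathcal A_{M^k}$ that meet $G$. Call $A$ *deviant* for $I$ if $|S(I,A)-\nu(A)|>2\delta F(A)$. Let $d_k(I)$ be the total $F$-measure of the deviant cells of $\mathcal P_k$. We first prove
$$\sum_{k\ge i}E\big[d_k([1,M^{k-i}]);\,W([1,M^{k-i}])\le1/2\big]<\infty\qquad\text{for every }i\ge0.\tag{2.2}$$

The nodes $v=(k,A)$, $A\in\mathcal P_k$, form a forest ordered by level and inclusion. Write $A_v=A$ and $z(v)=M^{(1-\gamma)k}F(A)$. Colour $v$ by the length of the longest strictly decreasing subsequence of $z$ along its ancestral line that ends at $v$. There are at most $R$ colours, and $z$ is nondecreasing along each branch within a colour. It suffices to prove (2.2) for the nodes of one colour.

Let $Q_j$ be the set of nodes of this colour and of level at least $j$ that have no proper ancestor with these two properties. Their cells are disjoint. For $v\in Q_j$ put $\sigma_j(v)=M^{(\gamma-1)j}z(v)$. Then
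$$\sigma_j(v)\ge\max\{F(A_v),M^{(\gamma-1)j}/R\}.\tag{2.3}$$
Each $v\in Q_j$ equals or descends from some $v'\in Q_{j-1}$, and
$$4L\sigma_j(v)\ge\tfrac13M^\gamma\sigma_{j-1}(v')\ge8\sigma_{j-1}(v').\tag{2.4}$$

Define
$$w_j(I,v)=\Big(\frac{|S(I,A_v)-\nu(A_v)|}{\sigma_j(v)}-\delta\Big)_+,\qquad f_j^s(I)=\sum_{v\in Q_j}\sigma_j(v)1\{w_j(I,v)>s\}.$$
On $\{W(I)\le1\}$ we have $f_j^s(I)\le(\bar Y(I)+EY)/\delta\le2/\delta$.

Put $j_i=j_0+\lceil2/\gamma\rceil i$. If $j\ge j_i$ and $|I|=M^{j-i}$, then $|I|\ge M^{j_0}$ and $|I|^{\gamma/2-1}\le M^{(\gamma-1)j}$. By (2.3) and the uniform convergence on $G$, we can fix $j_0$ with $M^{j_0}\ge g$ such that, for all these $i,j,I$,
$$P(w_j(I,v)>0)\le\lambda,\qquad v\in Q_j.\tag{2.5}$$

*Step 2. Two recursions.* Fix $N$, put $\theta_i=1-1/(i+2)$, and let
$$T_i(s)=\sum_{j=j_i}^NE\big[f_j^s([1,M^{j-i}]);\,W([1,M^{j-i}])\le\theta_i\big].$$
In this step $C$ does not depend on $i$, $s$ or $N$. The terms with $j_i\le j<j_{i+1}$ contribute at most $C$, so consider $j\ge j_{i+1}$ and $|I|=M^{j-i}$.

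Let $c_j^s(I)$ be the sum of $\sigma_j(v)$ over those $v\in Q_j$ for which at least seven children have $w_j(I_p,v)>s$. By (2.5), Lemma 3 applies to $E_p=\{w_j(I_p,v)>s,\ W(I_p)\le\theta_{i+1}\}$. It gives
$$E[c_j^s(I);\Gamma(\theta_{i+1})]\le2M^2\lambda\,E[f_j^s(I_1);W(I_1)\le\theta_{i+1}].\tag{2.6}$$

By convexity, $w_j(I,v)\le M^{-1}\sum_pw_j(I_p,v)$. Lemma 2 therefore gives
$$f_j^s(I)\le\sum_pf_j^{Ls}(I_p)+c_j^{s/2}(I).$$
Lemma 5 with $V_j=0$, followed by (2.6), yields an inequality of Hoffmann-Jørgensen type [14]:
$$T_i(s)\le MT_{i+1}(Ls)+2M^2\lambda T_{i+1}(s/2)+C(i+1)^2.\tag{2.7}$$

For the second recursion put $\Phi_j(I)=\sum_{v\in Q_j}(S(I,A_v)-8\sigma_j(v))_+$. Apply Lemma 2 to the numbers $S(I_p,A_v)$ with $a=4\sigma_j(v)$. Since $\nu(A_v)\le\sigma_j(v)$, we have, in abbreviated notation,
$$(S-4\sigma)_+\ge(S-8\sigma)_++4\sigma1\{w>8\},\qquad S>2\sigma\ \Rightarrow\ w>1/2 .$$
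Sum over $v$, using (2.4) and the superadditivity of $s\mapsto(s-c)_+$ on $[0,\infty)$. The result is
$$4f_j^8(I)\le\frac1M\sum_p\Phi_{j-1}(I_p)-\Phi_j(I)+4Lc_j^{1/2}(I).$$
Lemma 5 with $V_j=\bar Y-\Phi_j$, followed by (2.6), gives
$$T_i(8)\le2LM^2\lambda T_{i+1}(1/2)+C(i+1)^2.\tag{2.8}$$

Let $\Sigma_i=\max\{M^2T_i(8),\ \sup_{0<s\le8}s^2T_i(s)\}$. For $s\le8$, considering $Ls\le8$ and $Ls>8$ separately, we find
$$s^2MT_{i+1}(Ls)\le(144/M)\Sigma_{i+1}.$$
Since $\lambda=M^{-6}$ and $M\ge512$, (2.7) and (2.8) imply
$$\Sigma_i\le\tfrac12\Sigma_{i+1}+C(i+1)^2 .$$
We have $\Sigma_i=0$ once $j_i>N$. Hence each $\Sigma_i$ is bounded uniformly in $N$. Every node of our colour with level $j$ lies in $Q_j$ and has $\sigma_j(v)=F(A_v)$. The bound on $T_i(\delta)$ therefore proves (2.2).

*Step 3. Intermediate partitions.* Fix $i$, and let $|I|=M^{k-i}$ with $k>i$. Let $B_k(I)$ be the set of $x\in G$ such that
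$$|S(I,A_n(x))-\nu(A_n(x))|>3\delta F(A_n(x))\quad\text{for some }n\in[M^k,M^{k+1}].\tag{2.9}$$
Put
$$U_k=\bigcup\mathcal P_k\setminus\bigcup\mathcal P_{k+1},\qquad\Psi_k(I)=\sum_{A\in\mathcal P_k}(S(I,A)-2F(A))_+ .$$
The maximal cells satisfying (2.9) inside non-deviant cells of $\mathcal P_k$ are disjoint. Consequently
$$\delta F(B_k(I))\le d_k(I)+{\sum}'\big(|S(I,A')-\nu(A')|-2\delta F(A')\big)_+,$$
where $\sum'$ runs over the cells $A'\in\mathcal A_{M^{k+1}}$ inside non-deviant cells of $\mathcal P_k$.

The cells $A'\subset U_k$ contribute at most $S(I,U_k)+\nu(U_k)$. A cell $A'\in\mathcal P_{k+1}$ contributes only if it is deviant, and then at most $2F(A')+(S(I,A')-2F(A'))_+$. Only deviant cells contribute to $\Psi_k(I)$. Splitting those cells into their subcells shows that
$${\sum_{A'\in\mathcal P_{k+1}}}'\,(S(I,A')-2F(A'))_+\le\Psi_{k+1}(I)-\Psi_k(I)+S(I,U_k).$$

For $A\in\mathcal P_k$, the average of $(S(I_p,A)-2F(A))_+$ over $p$ is at most $S(I,A)$. It vanishes unless $A$ is deviant for some child. Hence
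$$\Psi_k(I)\ge\frac1M\sum_p\Psi_k(I_p)-2\sum_pd_k(I_p).$$
Together, these estimates give (1.3) with $f_k=\delta F(B_k)$, $V_k=\Psi_{k+1}$ and
$$e_k(I)=d_k(I)+2d_{k+1}(I)+2\sum_pd_k(I_p)+2S(I,U_k)+\nu(U_k).$$
The $U_k$ are disjoint. Lemma 5 with $\theta=1/4$, $\theta'=1/2$, and (2.2) for $i$ and $i+1$, now give
$$\sum_kE[F(B_k(I));W(I)\le1/4]<\infty.\tag{2.10}$$

*Step 4. Conclusion.* Tile $[1,M^{k+1}]$ by $M^{i+1}$ blocks of length $M^{k-i}$. Since $EY+2MP(D)\le1/8$, the ergodic theorem shows that a.s., for large $k$, all these blocks have $W\le1/4$. By (2.10) and the Borel–Cantelli lemma for $F\otimes P$, for a.e. $x\in G$ and a.s., $x$ eventually lies in none of the corresponding sets $B_k(I)$.

For $M^k\le n<M^{k+1}$, the interval $[1,n]$ lies between the unions of the first $p$ and the first $p+1$ blocks, for some $p\ge M^i$. Since $Y\ge0$, the left side of (2.1) is eventually at most $3(\delta+M^{-i})F(A_n(x))$ in absolute value. Let $i\to\infty$, $\delta\to0$ and $F(G)\to1$. □

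For independent samples a weaker condition suffices, by the usual truncation method.

**Theorem 2.2** *Suppose that $(y_k(x))$ is dispersed for $F$-a.e. $x$. Then $m_n$ is consistent for every i.i.d. sample with design $F$ and $E|Y|<\infty$.*

**Proof** We prove (2.1) for $Y\ge0$. Let $G$ be the set on which $y_k\to\infty$ and every interval $[t,2t]$ contains at most $R$ terms $y_k$. For $x\in G$ and $t>0$,
$$\sum_{k:\,y_k\ge t}\frac{t^2}{y_k}\le2Rt,\qquad\sum_{k:\,2y_k<t}y_k\le Rt,\qquad\#\{k:y_{k+1}<t\le2y_k\}\le R+1 .$$
For the last bound, note that $y_{k+1}\le2y_k$. So between two such indices $k<k'$, the sequence visits $[t/2,t]$ at some index in $(k,k']$.

Let $G_k$ be the union of the cells of $\mathcal A_{2^k}$ that meet $G$. Write $Y1\{X\in G_k\}=Y_k'+Y_k''+Y_k'''$, where
$$Y_k'=Y1\{X\in G_{k+1},Y\le y_{k+1}(X)\},\qquad Y_k'''=Y1\{X\in G_{k+1},Y>2y_k(X)\}.$$
On $G_{k+1}$, the values $y_0,\dots,y_{k+1}$ agree with those at some point of $G$. The sets $G_k\setminus G_{k+1}$ are disjoint. The three bounds therefore give
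$$\sum_kE\Big[\frac{(Y_k')^2}{y_{k+1}(X)}+Y_k''+y_k(X)1\{Y_k'''>0\}\Big]<\infty.\tag{2.11}$$

Consider $2^k\le n\le2^{k+1}$ and work under $F\otimes P$. For each of the three parts, take its sum over the first $n$ observations that fall in $A_j(x)$, divided by $2^kF(A_j(x))$, for $2^k\le j\le2^{k+1}$.

For $Y_k'$, the centred sum is a martingale in $n$ and in $j$. Two applications of Doob's inequality bound the second moment of its maximum by $64E[(Y_k')^2/y_{k+1}(X)]$.

For $Y_k''$, monotonicity in $n$ and Lemma 1 show that the maximum exceeds $\delta$ with probability at most $2EY_k''/\delta$. The same bound holds for the maximum of its mean.

For $Y_k'''$, the sums all vanish except with probability at most $2E[y_k(X);Y_k'''>0]$. The mean at $j=n$ tends to zero a.e. on $G$, by Lemma 1 and because $y_k(x)\to\infty$.

Now (2.11) and the Borel–Cantelli lemma give (2.1) on $G$. Let $R\to\infty$. □

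## 3. Necessary conditions for strong consistency

A *slow chain of length $r$* at $x$ is a sequence $k_1<\dots<k_r$ such that
$$1\le y_{k_{i+1}}(x)/y_{k_i}(x)\le2^{(k_{i+1}-k_i)/r},\qquad i<r .$$

**Theorem 3.1** *Suppose that the points having slow chains of every length form a set $B$ with $F(B)>0$. Then there is a stationary α-mixing sample with design $F$ and $Y\in\{0,1\}$ for which neither $m_n$ nor $\widetilde m_n$ is consistent.*

**Proof** For such $Y$ the two estimates eventually agree. Suppose first that $\liminf_ky_k(x)<\infty$ on a set of positive measure. Take an i.i.d. sample with $Y=1$. Along a subsequence, the cell of such an $x$ is empty with probability bounded below, so consistency fails. We may thus assume that $y_k\to\infty$ a.e.

*Step 1. Construction.* We use independent stages $r=2^8,2^9,\dots$, so that $\sum1/r=1/128$. Along a slow chain, each step multiplies the mass of the cell by at most $3/4$. Keeping the last $r$ terms of a much longer chain, we can choose measurably, for $x\in B$, a slow chain of length $r$ with
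$$k_1\ge r,\qquad y_{k_1}(x)\ge1,\qquad F(A_{2^{k_1}}(x))\le1/8 .$$
Restrict to a set $B_r\subset B$ with $F(B_r)\ge F(B)/2$ on which $k_r$ is bounded. Write $n_i=2^{k_i}$, $a_i=y_{k_i}(x)$ and $w=\lceil a_1\rceil$. These depend on $x$, and $w\le2a_1\le n_1/4$.

Define the law of a gap $\tau\in\mathbb N\cup\{\infty\}$ through $H(u)=P(\tau\ge u)$. Let $H(n_i)=a_1/a_i$, let $\log H$ be linear in $\log u$ between these points, and let $H$ be constant below $n_1$ and above $n_r$. Then $H$ is nonincreasing and $u^{1/r}H(u)$ is nondecreasing. Hence
$$P(\tau=u)\le\frac{H(u)}{ru},\qquad E[\tau;\tau<n_i]\le\frac{n_iH(n_i)}{r-1}.\tag{3.1}$$

A *cluster* has a location $x\in B_r$ and *seeds* at times $t,\ t+\tau_1,\ t+\tau_1+\tau_2,\dots$. The gaps are independent, and the cluster ends at the first infinite gap. Let the clusters form a Poisson process, starting at each $t\in\mathbb Z$ with intensity $H(n_r)F(dx)/(rw)$. The seeds then have intensity $F(dx)/(rw)$ at each time.

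A seed at time $s$ produces *particles* with location $x$ at times $s,\dots,s+w-1$. Particles of one cluster occupy distinct times, because $\tau\ge n_1$. Over all stages, the particle intensity at each time is at most $F/128$.

If time $t$ carries exactly one particle, with location $x$, set $Z_t=(x,1)$. Otherwise set $Z_t=(\xi_t,0)$. Here the $\xi_t$ are i.i.d., independent of the clusters, with law proportional to $F-\nu$, where $\nu=P(X_0\in\cdot\,,Y_0=1)\le F/128$. The law of $\xi_t$ is at most $2F$. The sample is stationary, its design is $F$, and $m\le1/128$.

*Step 2. Mixing.* Let $\alpha_r$ be the mixing coefficient of the particles of stage $r$. By independence, $\alpha(n)\le\sum_r\alpha_r(n)$ [15, Theorem 5.1]. For fixed $r$, the duration of a cluster has bounded mean. So the expected number of clusters meeting both $(-\infty,0]$ and $[n,\infty)$ tends to zero, and $\alpha_r(n)\to0$. By dominated convergence it remains to show that $\alpha_r(1)\le C/r$.

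Let $\Lambda$ be the intensity measure of the clusters of stage $r$. Let $\mathcal H_-\subset L^2(\Lambda)$ consist of the functions of the location and of the seeds at times $\le0$ that vanish when there are no such seeds. Define $\mathcal H_+$ similarly for times $\ge1$.

Fix a location, and divide all intensities by the seed intensity. Clusters whose last past seed is at $1-s$ have intensity $H(s)$. Those whose first future seed is at $t$ have intensity $H(t)$. Those with both properties have intensity
$$P(\tau=s+t-1)\le\frac{\sqrt{H(s)H(t)}}{r(s+t-1)} .$$
Given $(s,t)$, the two parts of the cluster are independent, with the same laws as given $s$ alone and $t$ alone. Hilbert's inequality states that the matrix $(1/(s+t-1))_{s,t\ge1}$ has norm $\pi$. With the Jensen and Cauchy–Schwarz inequalities it gives
$$|\langle f_-,f_+\rangle|\le(\pi/r)\|f_-\|\,\|f_+\|,\qquad f_\pm\in\mathcal H_\pm .\tag{3.2}$$

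For square integrable functions $U,V$ of a Poisson process, the Fock space formula [16] reads
$$\operatorname{Cov}(U,V)=\sum_{p\ge1}\frac1{p!}\langle K_pU,K_pV\rangle_{L^2(\Lambda^p)},$$
where $K_pU$ is the expected $p$-th difference of $U$ on adding $p$ points. If $U$ depends on the past seeds and $V$ on the future seeds, then $K_pU\in\mathcal H_-^{\otimes p}$ and $K_pV\in\mathcal H_+^{\otimes p}$. By (3.2), their correlation is at most $\pi/r$.

The past particles are determined by the past seeds. The future particles are those produced by future seeds, unless a past seed produces a particle at time $1$. This exception has probability at most $1/r$. Thus $\alpha_r(1)\le(\pi+2)/r$.

*Step 3. Failure of consistency.* Fix a location $x'\in B_r$ and an index $i$. Consider a cluster whose first seed in $[1,\infty)$ lies in $[1,n_i/4]$. Put $N=\lceil a_i/(4a_1)\rceil$, so that $N-1<1/(4H(n_i))$.

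With probability at least $3/4$, none of the next $N-1$ gaps reaches $n_i$. By (3.1) and Markov's inequality, with probability at least $1/2$ they also sum to at most $n_i/2$. The cluster then has at least $Nw\ge a_i/4$ particles in $[1,n_i]$. Clusters with this many particles in $[1,n_i]$ therefore have intensity at least
$$\frac{n_i}4\cdot\frac{H(n_i)}{2rw}\,F(dx')\ge\frac{F(dx')}{16\,r\,F(A_{n_i}(x'))}.\tag{3.3}$$

Call such a cluster *successful for $x$* if $i<r$ and $x\in A_{n_i}(x')\setminus A_{n_{i+1}}(x')$. Given $x$ and $x'$, at most one $i$ qualifies. The number of successful clusters of stage $r$ is thus Poisson with mean at least $\varphi_r(x)/16$, where
$$\varphi_r(x)=\frac1r\int_{B_r}\sum_{i<r}\frac{1\{x\in A_{n_i}(x')\setminus A_{n_{i+1}}(x')\}}{F(A_{n_i}(x'))}\,F(dx').$$
The cell masses decrease by a factor of at most $3/4$ at each step, so $\int\varphi_r\,dF\ge F(B)/16$.

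Let $\chi_k(x')$ indicate that $x'\in B_r$ and that $k$ belongs to its chain. Let $p_k$ be the conditional expectation of $\chi_k$ under $F$, given $\mathcal A_{2^k}$. Then $\varphi_r\le r^{-1}\sum_kp_k$, and
$$\int\Big(\sum_kp_k\Big)^2dF\le2\int\sum_kp_k\sum_{l\ge k}\chi_l\,dF\le2r^2 .$$
By the Paley–Zygmund inequality, the sets $\{\varphi_r\ge F(B)/32\}$ have measure bounded below. So the points $x$ lying in infinitely many of them form a set of positive measure.

For such $x$ and $r$, a successful cluster exists with probability bounded below. Attach independent uniform labels to the clusters, and condition on the successful one with the smallest label. The other clusters then form a Poisson process whose intensity is at most the original one.

Each particle of the chosen cluster therefore shares its time with another particle with probability at most $1/128$. With probability at least $63/64$, at least $a_i/8$ of its particles in $[1,n_i]$ are observed. With probability at least $3/4$, at most $8a_i$ of $\xi_1,\dots,\xi_{n_i}$ lie in $A_{n_i}(x)$. When both occur, $m_{n_i}(x)\ge1/65$.

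Since $n_i\ge2^r$, we obtain $P(\limsup_nm_n(x)\ge1/65)>0$, whereas $m(x)\le1/128$. □

**Theorem 3.2** *If $(y_k(x))$ fails to be dispersed on a set of positive $F$-measure, then $m_n$ is inconsistent for some i.i.d. sample with design $F$ and $E|Y|<\infty$.*

**Proof** As before, we may assume that $y_k\to\infty$ a.e. For $x$ in the given set $B$ and each $r$, there are a number $w\ge2$ and indices $r\le k_1<\dots<k_r$, at least two apart, with $w/2\le y_{k_i}(x)\le w$. The cell mass at least halves at each step.

Repeat the preceding construction with these chains and with clusters consisting of a single seed, of intensity $F(dx)/(rw)$. If time $t$ carries exactly one seed, set $Z_t=(x,w)$. Otherwise set $Z_t=(\xi_t,0)$, where the law of $\xi_t$ completes the design to $F$ and is again at most $2F$. This sample is i.i.d., and $0\le m\le1/128$.

Seeds in $[1,n_i]$ have intensity at least the right side of (3.3). So Step 3 supplies, for a set of $x$ of positive measure and infinitely many $r$, a successful seed with probability bounded below.

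Given that seed, it is observed with probability at least $127/128$. The expected number of other seeds and of variables $\xi_t$ in $A_{n_i}(x)$ up to time $n_i$ is at most $3w$. Hence, with conditional probability at least $1/2$,
$$m_{n_i}(x)\ge w/(1+12w)\ge1/13 .$$
Consistency therefore fails. □

## 4. Exact conditions for cubic partitions

**Theorem 4.1** *Let $\mathcal A_n$ consist of the cubes $h_n(j+[0,1)^d)$, $j\in\mathbb Z^d$, where $h_n\to0$ and every $h_n/h_{n+1}$ is an integer. Let $b_n\to\infty$ be arbitrary.*

*(i) $m_n$ is consistent for every i.i.d. sample with $E|Y|<\infty$ if and only if (A) holds.*

*(ii) The following are equivalent:*

- *$m_n$ is consistent for every stationary α-mixing sample with $E|Y|<\infty$;*
- *$\widetilde m_n$ is consistent for every such sample;*
- *$m_n$ is consistent for every stationary α-mixing sample with $Y\in\{0,1\}$;*
- *(A) and (B) hold.*

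**Proof** Say that the cubes of $\mathcal A_{2^k}$ have level $k$. A cube of level $k$ has $2^{l-k}u_k/u_l$ subcubes of level $l>k$. Hence, for every $F$ and $t>0$,
$$F\{y_l<ty_k\}\le t\,u_k/u_l.\tag{4.1}$$
If the two partitions coincide, then $y_l=2^{l-k}y_k$. Within a class of indices, a *group* means a maximal set of members with the same partition.

*Sufficiency.* Assume (A). By (4.1) with $t=2$ and the Borel–Cantelli lemma, for a.e. $x$ the sequence $y_k(x)$ eventually at least doubles from each member of a class to the next. It is therefore dispersed, and Theorem 2.2 applies.

Assume also (B), with exponent $2\gamma<1$. Along a class of (A), $u_k$ is eventually increasing. Let $p_j$ be the ratio $u_k/u_l$ across its $j$-th change of group, so that $\sum p_j<\infty$. Split the class by the parity of the group number, and then by the nondecreasing subsequences of (B).

Let $k<l$ be large consecutive members of a new class, with different partitions. They straddle two successive changes $j,j+1$ of the old class, and different pairs have different $j$. Thus $u_k/u_l\le p_jp_{j+1}$. Also $u_k/u_l\le2^{-2\gamma(l-k)}$, so (4.1) gives
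$$F\{y_l<2^{\gamma(l-k)}y_k\}\le(u_k/u_l)^{1/2}\le(p_j+p_{j+1})/2 .$$
Consequently $2^{-\gamma k}y_k(x)$ is eventually nondecreasing in each new class, for a.e. $x$. Theorem 2.1 applies.

*Necessity.* We construct designs by passing mass from a cube to its subcubes. The *corner* subcube is the one containing the lowest vertex. In each construction a proper corner subcube is chosen infinitely often a.s. The nested half-open cubes then meet in a point, and $F$ is the law of that point.

Suppose (A) fails. We construct $F$ such that a.e. $x$ has arbitrarily long subsequences on which $y_k(x)$ is constant. Theorems 3.1 and 3.2 then both apply.

First suppose that $(u_k)$ has arbitrarily long strictly decreasing subsequences. Select successive ones of lengths tending to infinity, separated by changes of partition. For consecutive terms $k<l$, spread the mass of each cube equally over $2^{l-k}$ of its subcubes. This is possible because $u_k>u_l$, and it gives $y_l=y_k$. Between the selected subsequences, pass all mass to the corner.

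Otherwise $(u_k)$ splits into finitely many nondecreasing classes. In an infinite class, let $l_j$ be the first member of the $j$-th group. If $\sum_ju_{l_j}/u_{l_{j+r}}<\infty$ for some $r$, then splitting the class by $j$ modulo $r+1$ gives classes as required in (A). Since (A) fails, some class satisfies
$$\sum_ju_{l_j}/u_{l_{j+r}}=\infty\qquad\text{for every }r.\tag{4.2}$$

Put $\Delta_j=l_{j+1}-l_j$. A cube of level $l_j$ has $N_j=2^{\Delta_j}u_{l_j}/u_{l_{j+1}}\in[2,2^{\Delta_j}]$ subcubes of level $l_{j+1}$. Give the fraction $2^{-\Delta_j}$ of its mass to each of $\lfloor N_j/2\rfloor$ non-corner subcubes. Give the remainder, which is at least one half, to the corner.

Non-corner choices occur independently, with probabilities at least $u_{l_j}/(3u_{l_{j+1}})$, and each gives $y_{l_{j+1}}=y_{l_j}$. Apply (4.2) and the second Borel–Cantelli lemma along a suitable residue class modulo $r$. For every $r$, a.e. $x$ then has $r$ successive non-corner choices, as required.

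Finally, suppose (B) fails. For each $r\ge2$, thinning a long decreasing subsequence of $2^{-k/(2r)}u_k$ gives arbitrarily late indices $k_1<\dots<k_r$ with the following properties. The gaps satisfy $\Delta_i=k_{i+1}-k_i\ge2r$, and a cube of level $k_i$ has at least $2^{(1-1/(2r))\Delta_i}$ subcubes of level $k_{i+1}$.

Spread its mass equally over $2^{\lceil(1-1/r)\Delta_i\rceil}$ of these subcubes. Then $k_1,\dots,k_r$ is a slow chain at a.e. point. Do this successively for $r=2,3,\dots$, with a proper corner step between the chains. Theorem 3.1 applies, and the proof is complete. □

**Corollary 4.2** *Let $0<\rho<1/d$ and $\varepsilon>0$.*

*(i) Put $n_j=\lceil(j!)^\varepsilon\rceil$ and $h_n=2^{-\lfloor\rho\log_2n_j\rfloor}$ for $n_j\le n<n_{j+1}$. Then $n^{-\rho}\le h_n\le Cn^{-\rho}(\log n)^\varepsilon$ for $n\ge2$, and $m_n$ is consistent for every stationary α-mixing sample with $E|Y|<\infty$.*

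*(ii) Put $h_n=2^{-\lfloor\rho\log_2n\rfloor}$. Then $m_n$ is inconsistent for some i.i.d. sample with $E|Y|<\infty$. Moreover, for some stationary α-mixing sample with $Y\in\{0,1\}$, $\widetilde m_n$ is inconsistent for every choice of $b_n\to\infty$.*

**Proof** (i) The bounds on $h_n$ follow from $n_{j+1}/n_j=O(j^\varepsilon)$ and $j=O(\log n_j)$. If $n_j\le2^k<n_{j+1}$ and $2^l\ge n_{j+R}$, then
$$u_k/u_l\le Cj^\varepsilon2^{-(1-\rho d)(l-k)},\qquad2^{l-k}\ge j^{\varepsilon(R-1)}/2 .$$
For a large fixed $R$ and all large $j$, it follows that $u_k/u_l\le2^{-(1-\rho d)(l-k)/2}\le j^{-2}$. Classifying $k$ by $j$ modulo $R$ verifies (A) and (B).

(ii) Suppose the indices are split into $K$ classes. Among any $K+1$ indices spaced $\lceil1/\rho\rceil$ apart, two belong to the same class and have different partitions. So some class has infinitely many consecutive pairs $k<l$ with different partitions and $l-k\le K\lceil1/\rho\rceil$. Since $u_k/u_l\ge2^{k-l}$, condition (A) fails. □
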